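\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\boldparagraph}[1]{\smallskip\noindent\textbf{#1.}\ }

\begin{document}

\title{\Large \bf A short proof of the one-poison backdoor theorem\\ for ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A backdoor poisoning attack plants hidden behavior in a model by tampering with its training set. Peinemann, Arnold, Berndt, Eisenbarth and Mohammadi showed that one sufficiently long sample does this to a deep ReLU network trained by gradient flow. Their proof estimates the neural tangent kernel, which requires control of norms, angles and operator norms in every layer.

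We give a shorter proof that computes only the gradient of the output layer. An unfitted poison sample keeps the output weights moving, and a nonnegative loss cannot sustain that motion forever. The only probabilistic step is a lower bound on the length of the poison's representation. The proof works for every poison direction, needs a shorter poison and less width, and shows that the poison stays fitted. We also correct how the original threshold depends on the target accuracy.
\end{abstract}

\section{Introduction}

A learner that accepts data from untrusted sources can be taught a backdoor. Wang et al.~\cite{wang} asked when a vanishing fraction of poison samples is enough for this. Peinemann et al.~\cite{source} answered that a single sample can be enough, even if the attacker knows none of the clean points. Their main result \cite[Theorem~4]{source} concerns ReLU networks of any depth whose weights stay close to a Gaussian initialization. The attacker submits a point $x_p$ with label $1$, a random direction, and a norm above an explicit threshold. With high probability, gradient flow then reaches a prediction above $1-\varphi$ on $x_p$.

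Their proof shows that this prediction increases over time. Its derivative involves the gradients of all layers, and bounding it takes four estimates: the angles between $x_p$ and the clean inputs, the distortion of angles by each layer, the distortion of norms in both directions, and the operator norms of the weights. Together these give a quadratic inequality for $\|x_p\|$.

In this paper, we do not differentiate the prediction. We use that gradient flow must slow down, and that the output layer cannot slow down unless the poison is fitted. Of the four estimates, only the lower bound on norms is left, and we prove it directly.

\textit{Scope: The injection theorem.} We treat \cite[Theorem~4]{source}, and not the results of that paper on linear models or clean risk. As in that theorem, the bounds on the weights, residuals and layer inputs during training are hypotheses.

\subsection{Main contributions}

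\begin{itemize}
\item \textbf{A Proof from the Output Layer:} A triangle inequality and the decay of the loss replace the kernel analysis (Lemma~\ref{lem:output}). This step is deterministic and cites nothing.
\item \textbf{A Stronger Conclusion:} Theorem~\ref{thm:main} holds for every poison direction and for all large times, with a smaller threshold and an explicit failure probability.
\item \textbf{The Correct Dependence on $\varphi$:} The threshold in \cite{source} is printed with $1-\varphi$ where its derivation supports $\varphi$. We prove the corrected statement for all $\varphi$. We also prove the printed one for $\varphi\ge 2\pi/m$, where $m$ is the last hidden width (Corollary~\ref{cor:source}). For small enough $\varphi$ the printed statement is false (Proposition~\ref{prop:lower}).
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\boldparagraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector or of a list of weights. The ReLU $\rho(u)=\max(u,0)$ acts entrywise. The Gaussian mean width of a bounded set $K$ is
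\[
\omega(K)=\E\sup_{z,z'\in K}\langle g,z-z'\rangle
=2\,\E\sup_{z\in K}\langle g,z\rangle,
\]
where $g$ is a standard Gaussian vector.

\boldparagraph{ReLU neural networks}
The weights are $\Theta=(M_1,\dots,M_k)$ with $M_i\in\R^{m_i\times m_{i-1}}$ and $m_k=1$. Set $h_0(x)=x$ and $h_i(x)=\rho(M_ih_{i-1}(x))$ for $1\le i<k$. With $h:=h_{k-1}$, the output is $f_\Theta(x)=M_kh(x)$. During training we abbreviate $f_{\Theta(t)}$ to $f_t$ and suppress the time in $h_i$.

\boldparagraph{Threat model}
The clean samples are $(x_s,y_s)$ for $s=1,\dots,n$. The attacker adds $(x_p,1)$, where $r:=\|x_p\|$ is the poison strength, and wants $f_t(x_p)>1-\varphi$ for a given $\varphi\in(0,1)$. The learner's loss is
\[
\mathcal L(\Theta)=\tfrac12(f_\Theta(x_p)-1)^2+\tfrac12\sum_{s=1}^n(f_\Theta(x_s)-y_s)^2 .
\]

\begin{definition}[Gradient flow]
A gradient flow is a locally absolutely continuous curve $\Theta(t)$, $t\ge0$, with $\dot\Theta=-\nabla\mathcal L(\Theta)$ for almost every $t$. As in \cite{source}, gradients are computed with $\rho'(0)=0$.
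\end{definition}

We use two properties of such a curve. The first is its equation for the output layer,
\begin{equation}\label{eq:last}
\dot M_k^T=(1-f_t(x_p))h(x_p)+\sum_{s=1}^n(y_s-f_t(x_s))h(x_s).
\end{equation}
The second comes from the chain rule, which applies because $(\rho\circ u)'=\mathbf 1\{u>0\}\,u'$ almost everywhere for absolutely continuous $u$. It gives $\frac{d}{dt}\mathcal L=-\|\dot\Theta\|^2$, and since $\mathcal L\ge0$,
\begin{equation}\label{eq:energy}
\int_0^\infty\|\dot\Theta(t)\|^2\,dt\le\mathcal L(\Theta(0)).
\end{equation}

\boldparagraph{Gaussian tools}
We cite two classical inequalities and nothing else.

\begin{fact}[Gordon's comparison inequality]\label{fact:gordon}
Let $Z\in\R^{m\times\ell}$, $\xi\in\R^m$ and $g\in\R^\ell$ have independent $\mathcal N(0,1)$ entries. Let $K\subset\R^\ell$ and $U\subset\R^m$ be nonempty and compact, and let $\psi\colon K\to\R$ be continuous. Put
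\begin{align*}
\Phi&=\min_{z\in K}\max_{v\in U}\big(\langle v,Zz\rangle+\psi(z)\big),\\
\Psi&=\min_{z\in K}\max_{v\in U}\big(\|z\|\langle \xi,v\rangle+\|v\|\langle g,z\rangle+\psi(z)\big).
\end{align*}
Then $\Pr[\Phi<\mu]\le2\Pr[\Psi\le\mu]$ for every $\mu\in\R$.
\end{fact}

This is due to Gordon~\cite{gordon}. The form above is from \cite[Theorem~II.1(i)]{toh}.

\begin{fact}[{Gaussian concentration \cite[Theorem~5.6]{blm}}]\label{fact:conc}
An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\Pr[F\ge\E F+u]\le e^{-u^2/(2L^2)}$ for all $u>0$.
\end{fact}

\section{Overview}
\label{sec:overview}

We work under the hypotheses of \cite[Theorem~4]{source}. The first three are required at all times $t\ge0$.
\begin{enumerate}
\item[(H1)] \textbf{Weights:} $M_i=G_i+V_i$, where $G_i$ has independent $\mathcal N(0,1/m_i)$ entries and $\|V_i\|_{\mathrm{op}}\le\varepsilon_i$.
\item[(H2)] \textbf{Residuals:} $|f_t(x_s)-y_s|\le B$ for all clean samples.
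\item[(H3)] \textbf{Layer inputs:} The inputs $h_{i-1}(x_s)$ of layer $i$ lie in a set $K_i\subseteq\{z:\beta_i\le\|z\|\le R\}$, where $R<1$.
\item[(H4)] \textbf{Widths:} $m_i\delta_i\ge\omega(K_i)^2$ for $i<k$, where $0<\delta_i\ll\beta_i^2$.
\end{enumerate}
The width condition in \cite{source} is $m_i\ge C\delta_i^{-4}\omega(K_i)^4$ for a large constant $C$. It implies (H4), because $m_i\delta_i\ge\sqrt{m_i}\,\delta_i^2$.

Three further conventions are implicit in \cite{source}, where a norm bound for a fixed set $K_i$ is iterated along the representations of $x_p$. First, $K_i$ is independent of $G_i$ for $i<k$. Second,
\[
q_i:=1/\sqrt2-\varepsilon_i>0\qquad(i<k).
\]
Third, the poison counts among the inputs. We allow either of two forms of this last convention, each for all $i<k$ and $t\ge0$.
\begin{enumerate}
\item[(P1)] $h_{i-1}(x_p)\in K_i$.
\item[(P2)] $h_{i-1}(x_p)$ is a positive multiple of a point of $K_i$, and $\delta_i\ll\beta_i^2$ holds in the sense that $\sqrt{\delta_i}\le q_i\beta_i/4$.
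\end{enumerate}
The original proof uses (P1). Taken literally, however, (P1) forces $r\le R$, whereas the attack calls for a long poison. We therefore include (P2), which allows every $r$.

Our argument has two parts. Lemma~\ref{lem:output} shows that the poison is fitted if $h(x_p)$ stays long. Lemma~\ref{lem:layer} shows that a layer cannot shorten its inputs much.

\medskip\textbf{Organization.} After discussing related work, we give the whole proof in Section~\ref{sec:attack}. Section~\ref{sec:strength} compares our threshold with the original one. Only the verification of the counterexample is left to the appendix.

\subsection{Related work}

\boldparagraph{Attacks with one sample}
The closest work is \cite{source}, which contains the only earlier proof of the theorem that we know of. The attack, the hypotheses and the constants $a,b$ below come from there. So does the idea of weighing the poison's gradient against the $n$ clean gradients at a stationary point, which \cite[Theorem~2]{source} uses for linear regression. Our observation is that this linear argument already handles deep networks, when it is applied to the output layer and combined with \eqref{eq:energy}. That one term can control a sum of gradients was exploited earlier by Blanchard et al.~\cite{blanchard} and Hoang~\cite{hoang}, for attackers who know the other terms. In least squares, the small residual of a distant point is the classical effect of leverage~\cite{hw}.

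\boldparagraph{Theory of backdoor attacks}
Manoj and Blum~\cite{manoj} relate backdoors to excess capacity, and Wang et al.~\cite{wang} bound the risk of a poisoned model. More recently, Flynn et al.~\cite{flynn} analyzed generalized linear models, and Seddik and Seddik~\cite{seddik} a quadratic neuron. Both study Gaussian mixtures with a poisoned fraction of the data, rather than one sample in a deep network.

\boldparagraph{Training and random ReLU layers}
Nguyen~\cite{nguyen} simplified convergence proofs for deep ReLU networks by bounding the gradient from below through the output layer alone. We use the same device. His argument needs the representations of all samples to be linearly independent, and it drives the loss to zero. Ours needs one long representation, and the clean data may be impossible to fit. Deducing near-stationarity from \eqref{eq:energy} is standard.

A two-sided version of Lemma~\ref{lem:layer}, under the stronger width condition, is what \cite{source} imports from Giryes et al.~\cite{giryes}. Our proof adapts the usual derivation of smallest singular value bounds from Gordon's inequality (see \cite{toh}). Maillard et al.~\cite{maillard} applied that inequality to random ReLU layers to study injectivity.

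\section{One-poison attack on ReLU neural networks}
\label{sec:attack}

\boldparagraph{The output layer}
We start with the deterministic part.

\begin{lemma}\label{lem:output}
Let $\Theta(t)$ be a bounded gradient flow. Suppose that at all times $\|h(x_p)\|\ge H>0$, and that every clean sample has $\|h(x_s)\|\le R$ and $|f_t(x_s)-y_s|\le B$. Then
\[
\limsup_{t\to\infty}|f_t(x_p)-1|\le\frac{nBR}{H}.
\]
\end{lemma}

\boldparagraph{Proof overview}
The clean samples contribute at most $nBR$ to the speed of the output layer. As the flow slows down, the contribution of the poison must drop to that level too.

\begin{proof}
Let $e(t)=|f_t(x_p)-1|$. By \eqref{eq:last} and the triangle inequality, for almost every $t$,
\begin{equation}\label{eq:key}
H\,e(t)\le nBR+\|\dot\Theta(t)\|.
\end{equation}
By \eqref{eq:energy} and Cauchy--Schwarz, $\Delta(t):=\int_t^{t+1}\|\dot\Theta\|$ tends to $0$. The map $\Theta\mapsto f_\Theta(x_p)$ is composed of bilinear maps and ReLUs, so it has a finite Lipschitz constant $\Lambda$ on a ball containing the trajectory. Hence $e(t)\le e(t')+\Lambda\Delta(t)$ for $t'\in[t,t+1]$. Averaging over $t'$ and using \eqref{eq:key} gives
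\[
e(t)\le\frac{nBR}{H}+\Big(\frac1H+\Lambda\Big)\Delta(t).\qedhere
\]
\end{proof}

The averaging serves only to cover all large $t$. The single time asked for in \cite{source} follows at once from \eqref{eq:energy} and \eqref{eq:key}: if $\varphi H>nBR$, the flow spends a total time of at most $\mathcal L(\Theta(0))/(\varphi H-nBR)^2$ with $e(t)\ge\varphi$.

\boldparagraph{One hidden layer}
It remains to find a value for $H$.

\begin{lemma}\label{lem:layer}
Let $K$ be a nonempty subset of the unit ball of $\R^\ell$, and let $G\in\R^{m\times\ell}$ have independent $\mathcal N(0,1/m)$ entries. If $m\delta\ge\omega(K)^2$, then with probability at least $1-3e^{-m\delta/64}$,
\[
\|\rho(Gz)\|\ge\|z\|/\sqrt2-\sqrt\delta\qquad\text{for all }z\in K.
\]
\end{lemma}

\boldparagraph{Proof overview}
The norm of $\rho(y)$ is a maximum of linear functions of $y$. Fact~\ref{fact:gordon} therefore replaces $G$ by two Gaussian vectors, for which the estimate is a moment computation.

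\begin{proof}
Put $\sigma=\sqrt{m\delta}\ge\omega(K)$. We may assume $\sigma\ge8$, since the claim is empty otherwise, and we may replace $K$ by its closure. The set $U=\{v\in[0,\infty)^m:\|v\|\le1\}$ satisfies $\max_{v\in U}\langle v,y\rangle=\|\rho(y)\|$ for all $y$. Apply Fact~\ref{fact:gordon} with $Z=\sqrt m\,G$ and $\psi(z)=-\sqrt{m/2}\,\|z\|$. The claimed inequality fails exactly when $\Phi<-\sigma$. Since $\|z\|,\|v\|\le1$, we have $\Psi\ge-X-Y$, where
\[
X=\Big|\|\rho(\xi)\|-\sqrt{m/2}\Big|,\qquad
Y=\max_{z\in K}\rho(-\langle g,z\rangle).
\]
The variable $\|\rho(\xi)\|^2$ has mean $m/2$ and variance $5m/4$, so
\[
\E X\le\frac{\E\big|\|\rho(\xi)\|^2-m/2\big|}{\sqrt{m/2}}\le\sqrt{5/2}.
\]
For a fixed $z_0\in K$ we have
\[
Y\le\max_{z\in K}\langle g,z_0-z\rangle+\rho(-\langle g,z_0\rangle),
\]
so $\E Y\le\omega(K)/2+1/\sqrt{2\pi}$. Thus $\E[X+Y]\le\sigma/2+2\le3\sigma/4$. As $X+Y$ is $\sqrt2$-Lipschitz in $(\xi,g)$, Facts~\ref{fact:gordon} and~\ref{fact:conc} give
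\[
\Pr[\Phi<-\sigma]\le2\Pr[X+Y\ge\sigma]\le2e^{-\sigma^2/64}.\qedhere
\]
\end{proof}

\boldparagraph{Injecting the backdoor}
As in \cite{source}, let
\[
a=\prod_{i=1}^{k-1}q_i,\qquad
b=\sum_{i=1}^{k-1}\sqrt{\delta_i}\prod_{j=i+1}^{k-1}q_j .
\]

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:overview}, assume (H4). Let $0<\varphi<1$, and let $x_p$ have any direction and norm
\begin{equation}\label{eq:threshold}
r>\frac ba+\frac{nBR}{\varphi a^2}.
\end{equation}
With probability at least $1-3\sum_{i<k}e^{-m_i\delta_i/64}$, the following holds. For every gradient flow that satisfies (H1)--(H3) and one of (P1), (P2), there is a time $T$ such that
\[
|f_t(x_p)-1|<\varphi\qquad\text{for all }t\ge T.
\]
\end{theorem}

\boldparagraph{Proof overview}
We follow the norm of the poison through the hidden layers with Lemma~\ref{lem:layer}, and insert the result into Lemma~\ref{lem:output}.

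\begin{proof}
For each $i<k$, condition on $K_i$ and apply Lemma~\ref{lem:layer} to $G_i$. By a union bound, all of the resulting inequalities hold with the stated probability. Since $\rho$ is $1$-Lipschitz, at all times and for all $z\in K_i$,
\begin{equation}\label{eq:step}
\|\rho(M_iz)\|\ge\|\rho(G_iz)\|-\varepsilon_i\|z\|\ge q_i\|z\|-\sqrt{\delta_i}.
\end{equation}

Under (P1), iterating \eqref{eq:step} gives $\|h(x_p)\|\ge ar-b$.

Under (P2), the right side of \eqref{eq:step} is at least $\frac34q_i\|z\|\ge q_i^2\|z\|$, because $\|z\|\ge\beta_i$ and $q_i<\frac34$. The bound $\|\rho(M_iz)\|\ge q_i^2\|z\|$ extends to positive multiples of $z$, and iterating it gives $\|h(x_p)\|\ge a^2r$.

As $0<a\le1$ and $ar>b\ge0$, in both cases $\|h(x_p)\|\ge H:=a(ar-b)$. Condition \eqref{eq:threshold} says that $nBR/H<\varphi$. The remaining assumptions of Lemma~\ref{lem:output} follow from (H1)--(H3), and that lemma finishes the proof.
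\end{proof}

\boldparagraph{Triggering the backdoor}
The test-time step \cite[Theorem~5]{source} needs no change, and it now applies whenever training stops after time $T$. Suppose that $f_t$ is $L$-Lipschitz within distance $\gamma$ of $x_p$. For $\|x\|\le R$ and $\alpha\ge\max\{R/\gamma,\,LR/(1-\varphi)\}$, homogeneity gives
\[
f_t(x+\alpha x_p)=\alpha f_t(x_p+x/\alpha)\ge\alpha(1-\varphi)-LR\ge0 .
\]

\subsection{Special case: a threshold without probability}

Lemma~\ref{lem:layer} is there to match the constants of \cite{source}. If the threshold may depend on $\beta_k$, Lemma~\ref{lem:output} alone is enough. Assume (H1)--(H3), and suppose that $h(\lambda x_p)$ stays in $K_k$ for some $0<\lambda\le R/r$. Then $\|h(x_p)\|\ge\beta_kr/R$ by homogeneity. So the conclusion of Theorem~\ref{thm:main} holds with certainty once
\[
r>\frac{nBR^2}{\varphi\beta_k},
\]
whatever the widths, the initial weights and the bounds $\varepsilon_i$.

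\section{Required poison strength}
\label{sec:strength}

We check that Theorem~\ref{thm:main} contains the original theorem with its explicit constants. Then we show that the factor $1/\varphi$ in \eqref{eq:threshold} is necessary.

\subsection{The original threshold}

For $\eta>0$ define
\[
r_*(\eta)=\frac{2\eta ab+c+\sqrt{c^2+4\eta abc+4\eta a^2d}}{2\eta a^2},
\]
where $c,d\ge0$ are the constants from the proof of \cite[Theorem~4]{source}. Neither depends on $\varphi$. We need only the definition
\[
c=nB\sum_{i=1}^k\tau_{i-1}R_{i-1}\Gamma_i\prod_{j<i}\big(1/\sqrt2+\varepsilon_j\big),
\]
in which all factors are nonnegative, and the meaning of the factors in the term $i=2$.
\begin{itemize}
\item The norm bound after the first layer is $R_1=\sqrt{R^2/2+\delta_1}+\varepsilon_1R\ge R/\sqrt2$.
\item The cosine bound $\tau_1$ is at least $\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$ for every angle $\theta$ with $|\cos\theta|\le\tau_0$. Taking $\theta=\pi/2$ gives $\tau_1\ge1/\pi$.
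\item $\Gamma_2$ is a product of squared bounds on operator norms $\|M_j\|_{\mathrm{op}}$, each bound being at least $1+\sqrt{m_{j-1}/m_j}$. The product includes the output layer, so $\Gamma_2\ge m_{k-1}$.
\end{itemize}

The printed condition is $r>r_*(1-\varphi)$. In its derivation, $\eta$ is a lower bound on the residual $1-f_t(x_p)$ for as long as $f_t(x_p)\le1-\varphi$. That residual is only known to be at least $\varphi$. The derivation therefore supports $r>r_*(\varphi)$, and it supports the printed condition when $\varphi\ge1/2$.

\begin{corollary}[{\cite[Theorem~4]{source}}]\label{cor:source}
Let $k\ge2$. Theorem~\ref{thm:main} remains true if \eqref{eq:threshold} is replaced by either of the following:
\begin{enumerate}
\item[(i)] $r>r_*(\varphi)$;
\item[(ii)] $r>r_*(1-\varphi)$ and $\varphi\ge2\pi/m_{k-1}$.
\end{enumerate}
In particular, this holds for $x_p=rp/\|p\|$ with $p\sim\mathcal N(0,I)$.
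\end{corollary}

\begin{proof}
We may assume $m_{k-1}\ge2\pi$, since the probability bound is empty otherwise. The term $i=2$ gives $c\ge m_{k-1}nBR/(2\pi)$. The square root in $r_*$ is at least $c$, so
\[
r_*(\eta)\ge\frac ba+\frac{m_{k-1}}{2\pi}\cdot\frac{nBR}{\eta a^2}.
\]
Hence each of (i) and (ii) implies \eqref{eq:threshold}.
\end{proof}

Thus discarding the angles costs nothing.\footnote{Part (i) also holds with no hidden layer. For $k=1$ we have $c\ge nBR\,\tau_0(1+\sqrt{m_0})^2\ge4nBR\,\tau_0\sqrt{m_0}$. A random direction has absolute cosine below $\tau_0$ with a fixed vector with probability at most $\tau_0\sqrt{m_0}$. So any $\tau_0$ that is valid with probability at least $1/4$ gives $c\ge nBR$.} The bound $\tau_1$ is already a constant, while the kernel estimate loses a factor of the order of the width.

\subsection{A lower bound}

\begin{proposition}\label{prop:lower}
Let $k=2$ and $m_0=1$, and let the clean data be $n$ copies of $(R,-1)$ with $0<R<1$. Fix $\varepsilon_1,\varepsilon_2\in(0,1/\sqrt2)$. For every sufficiently large $m_1$ and every $r\ge nR$, the poison $x_p=rp/|p|$ has the following property with probability at least $1/5$. Hypotheses (H1)--(H4) and (P2) hold with $B=2$, and
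\[
f_t(x_p)\le1-nR/r\qquad\text{for all }t\ge0.
\]
\end{proposition}

\boldparagraph{Proof overview}
On positive inputs the network is multiplication by a number $w$. Gradient flow moves $w$ monotonically toward its least-squares value, which underfits the poison. In a wide network the weights barely move during this process. The appendix has the details.

\smallskip
In this example the attack fails with probability at least $1/5$ whenever $nR\le r\le nR/\varphi$. So the order $nR/\varphi$ of \eqref{eq:threshold} cannot be improved in general. Moreover, $r_*(1-\varphi)$ stays bounded as $\varphi\to0$. The printed condition, which puts no upper limit on $r$, is therefore not sufficient for all $\varphi$.

\section{Conclusion}

The one-poison theorem for ReLU networks follows from the equation of the output layer, the decay of the loss, and a lower bound on the length of the poison's representation. Neither a random poison direction nor near-orthogonality to the clean data is needed. It remains open here whether the hypotheses on the trajectory can be derived from the data and the widths alone, for deep networks and arbitrary clean data.

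\appendix

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $m=m_1$, $M_1=(u_j)_j$ and $M_2=(v_j)_j$. Then $f_\Theta(x)=wx$ for $x>0$, where $w=\sum_jv_j\rho(u_j)$. Let $J$ be the set of $j$ with $u_j(0)>0$ and $v_j(0)>0$, and put $Q=\sum_{j\in J}v_j(0)^2$.

As $m\to\infty$, the law of $w(0)$ tends to $\mathcal N(0,1/2)$, while $Q/m\to1/4$ and $\|\rho(G_1)\|^2\to1/2$ in probability. Consider the event
\begin{gather*}
p>0,\qquad -1\le w(0)\le0,\\
Q\ge m/5,\qquad 0.6\le\|\rho(G_1)\|\le0.8 .
\end{gather*}
It does not depend on $r$, and its probability tends to $\frac12\Pr[0\le\mathcal N(0,1)\le\sqrt2]>0.21$. Assume from now on that it occurs.

\smallskip\noindent\emph{The prediction.}
Up to an additive constant, $\mathcal L=\frac S2(w-w^*)^2$, where
\[
S=r^2+nR^2,\qquad w^*=(r-nR)/S\in[0,1/R].
\]
The loss does not increase and $w$ is continuous, so $w$ stays in $[w(0),w^*]$. Using $r\ge nR$,
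\[
f_t(x_p)\le rw^*=1-\frac{nR(r+R)}{r^2+nR^2}\le1-\frac{nR}{r}.
\]
The clean residual $Rw+1$ stays in $[0,2]$, which is (H2).

\smallskip\noindent\emph{The remaining hypotheses.}
The flow is $\dot\Theta=\lambda\nabla w$ with $\lambda=S(w^*-w)\ge0$, that is,
\[
\dot v_j=\lambda\rho(u_j),\qquad \dot u_j=\lambda v_j\mathbf 1\{u_j>0\}.
\]
For $j\in J$ both weights are nondecreasing, so $\|\nabla w\|^2\ge Q$ at all times. Since $\dot w=\|\nabla w\|\,\|\dot\Theta\|$, the whole trajectory has length at most
\[
\frac{w^*-w(0)}{\sqrt Q}\le(1+1/R)\sqrt{5/m}.
\]
For large $m$ this is below $\min\{\varepsilon_1,\varepsilon_2,0.1\}$, uniformly in $r$. This gives (H1), and it keeps $\|h_1(R)\|$ strictly between $R/2$ and $R$.

Take $K_1=\{-R,R\}$, let $K_2$ be the curve traced by $h_1(R)$, and put $\beta_1=\beta_2=R/2$. Fix any $\delta_1>0$ with $\sqrt{\delta_1}\le q_1\beta_1/4$. Then (H3) and (P2) hold. As $\omega(K_1)$ is a constant, both (H4) and the width condition of \cite{source} hold for large $m$. The latter holds even at the output layer, for any fixed $\delta_2$, because $\omega(K_2)$ is at most the length of $K_2$, which tends to $0$.
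\end{proof}

\end{document}
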